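\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\title{Stable Memory Allocation by Divisive Inhibition:\\
A Short Proof and Corrected Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Valiant proposed that the hippocampus is a stable memory allocator (SMA). Such a circuit gives every item about the same number of neurons, tolerates noise, and keeps different items apart. The main theorem of Mou, Wang and Wang \cite{mww} states that a sparse random three-layer network with divisive inhibition has these three properties.

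We give a short proof in which two elementary symmetry arguments, each serving both layers of synapses, replace the bivariate normal approximations and Gaussian integrals of the original. The error bounds printed in \cite{mww} are false as they stand, and we give a counterexample to each. We prove the theorem with these bounds corrected, for the same network and every output size $1\le r_n\le n/2$, and with a smaller continuity factor.
\end{abstract}

\section{Introduction}
Before the brain can compute with a new concept, it has to choose the neurons that will represent it. In Valiant's neuroidal model \cite{neurobook} the number of these neurons must be kept under control, since otherwise representations built from one another would die out or spread through the cortex. Valiant \cite{hippo} assigned this task to the hippocampus and named three requirements for it: stability, continuity and orthogonality.

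Mou, Wang and Wang \cite{mww} expressed the requirements as tail bounds and proposed a random feedforward network to meet them. Their main result \cite[Theorem 5]{mww} rests on four lemmas. Two estimate trinomial sums by Stirling's formula. The other two approximate the probability that a neuron separates two inputs by a bivariate Gaussian integral, which is then estimated once from above and once from below. We know of no other proof.

The behavior of a threshold unit on two correlated inputs has also been studied in probability and learning theory, and we borrow two ideas from there. The first is Peres's averaging over exchangeable blocks \cite{peres}, which Blais, O'Donnell and Wimmer \cite{bow} extended to product spaces. For units that rarely fire we combine it with the level-one inequality \cite{talagrand}, in the spirit of Kane \cite{kane}. The second is Hoeffding's variance inequality for symmetric statistics \cite{hoeffding48}, which also underlies the theorem of Dembo, Kagan and Shepp \cite{dks} on the maximal correlation of partial sums.

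In this paper the first idea gives continuity and the second gives orthogonality. The joint law of a neuron's two responses is never computed or approximated. Section 2 describes the network and the bounds claimed in \cite{mww}. Section 3 states three lemmas and the corrected theorem. Section 4 shows that each of the three original bounds needs a correction, so that the literal statement cannot be proved. All proofs are in the Appendix.

\section{Formulation of the neural SMA}
This section fixes the model and recalls the statement under study.

\subsection{The network}
Fix $a,s_0\in(0,1]$ and $\gamma\in(0,1)$. The target output size $r_n$ is assumed in \cite{mww} to satisfy $r_n/n\ll1$; we allow any $1\le r_n\le n/2$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\Psi=1-\Phi$. Put
\[
p=n^{-\gamma},\qquad \rho=\frac{r_n}{n},\qquad \ell=\ln\frac1\rho,\qquad \tau=-\Phi^{-1}(\rho),\qquad \Lambda=\frac1{\sqrt{s_0np}} .
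\]
Then $\ln2\le\ell\le\ln n$, and $\tau^2\le2\ell$ because $\rho=\Psi(\tau)\le e^{-\tau^2/2}$.

The network has three layers of $n$ neurons. Each possible edge from one layer to the next is, independently, excitatory with probability $p$, inhibitory with probability $p$, and otherwise absent. A neuron with $P$ active excitatory and $N$ active inhibitory inputs fires if $P>C(P+N)$. The thresholds of the middle and output layers are
\[
C_1=\frac12,\qquad C_2=\frac12-\frac{s}{2\sqrt{2-s^2}},\qquad\text{where } s=-\tau\sqrt{\frac2{np}} .
\]
On input $\bx\in\{0,1\}^n$ the middle layer has state $g(\bx)$ and the output layer has state $h(\bx)$. We identify a binary vector with its support, and write $d_H$ for Hamming distance.

The firing rule is a linear threshold. Let $\xi_j\in\{1,-1,0\}$ be the type of the $j$th edge into a neuron, and let $\kappa=2C-1$. The neuron's response to the state $\bu$ of the previous layer is
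\[
F(\bu)=\mathbf 1\{S(\bu)>0\},\qquad S(\bu)=\sum_{j\in\bu}X_j,\qquad X_j=\xi_j-\kappa|\xi_j| .
\]
Here $\kappa=0$ for a middle neuron and $\kappa=\tau/\sqrt{np-\tau^2}=o(1)$ for an output neuron. For $|\bu|=m$, we denote $\E F(\bu)$ by $q_1(m)$ in the first case and by $q_2(m)$ in the second. Both are at most $1/2$, since $\kappa\ge0$ and the $\xi_j$ are symmetric. Finally, let
\[
\pi(\bu,\bv)=\Pr\{F(\bu)\ne F(\bv)\}.
\]

\subsection{The three requirements}
Let $|\bx|,|\by|,|\bz|\ge s_0n$, let $d_H(\bx,\bz)>an$, and put $L=d_H(\bx,\by)$. Theorem 5 of \cite{mww} claims that, for large $n$,
\begin{align}
\Pr\big\{\big||h(\bx)|-r_n\big|>\epsilon n\big\}&\le e^{-2n(\epsilon-\ell\Lambda)^2},\tag{S}\\
\Pr\big\{d_H(h(\bx),h(\by))\ge t\mu_n\sqrt L\big\}&\le e^{-(t\ln t-t+1)\mu_n\sqrt L}\qquad(t\ge1),\tag{C}\\
\Pr\big\{d_H(h(\bx),h(\bz))\le(b-\epsilon)r_n\big\}&\le e^{-2n\epsilon^2}.\tag{O}
\end{align}
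These express stability, continuity and orthogonality. In (S) it is understood that $\epsilon\ge\ell\Lambda$. The constant $b>0$ depends only on $a$, and for an absolute constant $Z_0$,
\begin{equation}\label{oldmu}
\mu_n=Z_0\,r_n\,s_0^{-1/4}\,n^{-(1+\gamma)/4}(\ln n)^2 .
\end{equation}

\section{Analysis of SMA functionality}
We first describe one neuron and then the whole network. In this section and its proofs, $n$ is large in terms of $a,s_0,\gamma$ only.

\subsection{Lemmas for a single neuron}
The first lemma is the normal approximation for a single sum.

\begin{lemma}\label{firing}
The firing probabilities satisfy:
\begin{enumerate}
\item[(a)] $|q_1(m)-\frac12|\le0.34\Lambda$ if $m\ge s_0n$;
\item[(b)] $|q_2(m)-\rho|\le\frac13|\frac mn-\frac12|+0.56\Lambda$ if $m\ge0.37n$;
\item[(c)] $q_2(m)\le5\rho$ if $\frac mn\ge\frac12-\frac1{5\ell}$, and $q_2(m)\ge\rho/5$ if $|\frac mn-\frac12|\le\frac1{5\ell}$.
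\end{enumerate}
\end{lemma}

The next two lemmas bound $\pi$ from above and from below. Neither uses a limit theorem.

\begin{lemma}\label{upper}
Let $\bu\subseteq\bv$ with $|\bv|=m\ge1$ and $|\bv\setminus\bu|=d$. For a middle neuron,
\[
\pi(\bu,\bv)\le d\sqrt{p/m}.
\]
For an output neuron, if $q_2(m)\le5\rho$ and $q_2(m-d)\le5\rho$, then
\[
\pi(\bu,\bv)\le45\rho\sqrt{\ell d/m}.
\]
\end{lemma}

\begin{lemma}\label{lower}
For a neuron of either kind and all $\bu,\bv$,
\[
\pi(\bu,\bv)\ge\frac{d_H(\bu,\bv)}n\,\min\{\Var F(\bu),\Var F(\bv)\}.
\]
\end{lemma}

\subsection{Guarantees for the network}
One Chernoff bound for each layer turns the lemmas into the main theorem.

\begin{theorem}\label{main}
Let $b=a/1000$ and let
\[
\mu_n\ge500\,r_n\,s_0^{-1/4}\,n^{-(1+\gamma)/4}\sqrt{\ell}\,;
\]
in particular, \eqref{oldmu} with $Z_0=500$ is allowed. For large $n$, the following hold whenever $|\bx|,|\by|,|\bz|\ge s_0n$ and $d_H(\bx,\bz)>an$.
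\begin{itemize}
\item Stability. For $\epsilon\ge\ell\Lambda$, with $c=2$ if $\rho+\epsilon\le1/8$ and $c=1/32$ otherwise,
\begin{equation}\label{stab}
\Pr\big\{\big||h(\bx)|-r_n\big|>\epsilon n\big\}\le e^{-cn(\epsilon-\ell\Lambda)^2}.
\end{equation}
\item Continuity. For $t\ge1$ and $L\ge\max\{1,d_H(\bx,\by)\}$,
\begin{equation}\label{cont}
\Pr\big\{d_H(h(\bx),h(\by))\ge t\mu_n\sqrt L\big\}\le e^{-(t\ln t-t+1)\mu_n\sqrt L}+e^{-L\sqrt{np}}+e^{-n/(20\ell^2)}.
\end{equation}
\item Orthogonality.
\begin{equation}\label{orth}
\Pr\big\{d_H(h(\bx),h(\bz))\le br_n\big\}\le e^{-br_n}.
\end{equation}
\end{itemize}
\end{theorem}

We compare this with the original bounds in turn. Inequality \eqref{stab} is exactly (S) when $\rho+\epsilon\le1/8$. This covers the setting of \cite{mww}, where $\rho\ll1$ and the tolerance $\epsilon$ is a fraction of $\rho$. Inequality \eqref{cont} is (C) plus the probability of an atypical middle layer. Inequality \eqref{orth} repairs (O) in either of two ways: for all $\epsilon\ge0$,
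\begin{align*}
\Pr\{d_H(h(\bx),h(\bz))\le(b-\epsilon)r_n\}&\le e^{-2r_n\epsilon^2},\\
\Pr\{d_H(h(\bx),h(\bz))\le(b\sqrt\rho-\epsilon)r_n\}&\le e^{-2n\epsilon^2}.
\end{align*}
Indeed, in each line either the event is empty or the right side is at least $e^{-2b^2r_n}\ge e^{-br_n}$. The first line keeps a constant that depends only on $a$, and the second keeps the original exponent.

The corrected bounds still allow exponentially many items in a power of $n$. Fix $\rho$ and $\epsilon>0$, and take $t=2$. Then \eqref{stab}, \eqref{cont} and \eqref{orth} are all $O(e^{-\sqrt{np}})$. By a union bound, with probability $1-o(1)$ the three properties hold for all members and pairs of any given set of $\exp(n^{(1-\gamma)/2}/3)$ inputs of weight at least $s_0n$.

\section{Lower bounds of error probability}
The output neurons are independent only after conditioning on the middle layer, and the Chernoff bounds in \cite{mww} do not account for the fluctuations of that layer. This affects (S) and (C). In (O), a deviation of $\epsilon r_n$ is given the exponent that belongs to a deviation of $\epsilon n$. The next theorem shows that all three statements fail as a result. It is not used in the proof of Theorem~\ref{main}.

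\begin{theorem}\label{false}
Fix $\rho\in(0,1/2]$, let $s_0=1/2$, and let $n$ be large.
\begin{enumerate}
\item[(a)] If $\rho\le1/10$, then (S) fails for $\epsilon=0.85$.
\item[(b)] Let $\gamma\le1/3$, fix any $Z_0>0$ and $t>1$, and define $\mu_n$ by \eqref{oldmu}. There are $\bx,\by$ of weight at least $n/2$ with $d_H(\bx,\by)=1$ and
\[
\Pr\{d_H(h(\bx),h(\by))\ge t\mu_n\}\ge e^{-4\sqrt{np}\,(\ln n)^6}.
\]
In particular, (C) fails.
\item[(c)] For any $b>0$, if $\rho<\min\{1/20,\,b^2/10\}$, then (O) fails for $\epsilon=b$.
\end{enumerate}
\end{theorem}

Part (b) also shows that, for $L=1$ and $\gamma\le1/3$, the exponent $\sqrt{np}$ in \eqref{cont} is optimal up to logarithmic factors.

\section{Conclusion and open questions}
The network of Mou, Wang and Wang has the three properties that Valiant asked for. Continuity and orthogonality both come from the fact that a neuron treats its active inputs symmetrically, and the normal distribution is needed only to calibrate the firing rate.

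We have not optimized the constants, nor determined the full range of $\rho$ and $\epsilon$ in which \eqref{stab} holds with $c=2$. It would also be of interest to find the true exponent of the continuity error when $\gamma>1/3$.

\section*{Appendix}

\subsection*{Standard inequalities}
For $X\sim\mathrm{Bin}(n,q)$ we use three forms of the Chernoff--Hoeffding bound \cite{hoeffding63}:
\begin{align}
\Pr\{X\ge tM\}&\le e^{-(t\ln t-t+1)M}&&\text{if } M\ge nq,\ t\ge1,\label{B1}\\
\Pr\{X\le M/2\}&\le e^{-M/8}&&\text{if } 0\le M\le nq,\label{B2}\\
\Pr\{|X/n-q|>\delta\}&\le2e^{-n\delta^2/(2V)}&&\text{if } w(1-w)\le V\text{ whenever }|w-q|\le\delta.\label{B3}
\end{align}
The last follows from the relative entropy form, whose exponent has second derivative $1/(w(1-w))$. The value $V=1/4$ is always allowed.

Consider a sum of i.i.d.\ variables, each within $B$ of its mean. Let $\sigma$ be the standard deviation of the sum and $W$ the standardized sum. The Berry--Esseen theorem \cite{ks} and Cram\'er's theorem \cite[Proposition 4.5]{cfs} give
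\begin{align}
|\Pr\{W>\zeta\}-\Psi(\zeta)|&\le0.4785\,B/\sigma&&\text{for all }\zeta,\label{BE}\\
\Pr\{W>\zeta\}/\Psi(\zeta)&=1+O\big((1+\zeta^3)B/\sigma\big)&&\text{if }\zeta\ge0,\ (1+\zeta^3)B/\sigma<1,\label{Cr}
\end{align}
with an absolute implied constant. We need \eqref{Cr} only to cover $r_n=o(n)$; for fixed $\rho$, \eqref{BE} can take its place.

\subsection*{Proof of Theorem~\ref{main}}

\begin{proof}[Proof of Lemma~\ref{firing}]
The variable $X_j$ has mean $-2p\kappa$ and variance $2p(1+\kappa^2-2p\kappa^2)\ge2p$, and it lies within $1+\kappa$ of its mean. For $\kappa=0$, \eqref{BE} gives (a), since $0.4785/\sqrt2<0.34$. For $\kappa^2=\tau^2/(np-\tau^2)$ it gives
\begin{equation}\label{normal}
|q_2(m)-\Psi(\zeta_m)|\le\frac{0.48}{\sqrt{2pm}},\qquad \zeta_m=\tau\sqrt{\frac{2m}{n-2\tau^2}} .
\end{equation}

For (b), let $Q(w)=\Psi(\tau\sqrt{2w})$, so that $Q(1/2)=\rho$. Since $\zeta\varphi(\zeta)\le\varphi(1)$ for all $\zeta$, we have $|Q'(w)|\le\varphi(1)/(2w)<1/3$ for $w\ge0.37$. Also $\Psi(\zeta_m)=Q(m/n)+o(\Lambda)$. Now (b) follows from \eqref{normal}, because $0.48/\sqrt{0.74}<0.56$.

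For (c), note that $m\ge n/5$ and $\zeta_m=O(\sqrt{\ln n})$, so $q_2(m)=(1+o(1))\Psi(\zeta_m)$ by \eqref{Cr}. If $|\frac mn-\frac12|\le\frac1{5\ell}$, then $|\zeta_m^2-\tau^2|\le\frac45+o(1)\le1$, and hence $|\zeta_m-\tau|\le1$. Integrating the Mills ratio bound $\varphi(\zeta)/\Psi(\zeta)\le1+\zeta$ between $\tau$ and $\zeta_m$ gives $|\ln(\Psi(\zeta_m)/\rho)|\le3/2<\ln5$. For larger $m$ we have $\zeta_m\ge\tau$, so $\Psi(\zeta_m)\le\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{upper}]
Assume $d\ge1$. Write $\pi=\pi(\bu,\bv)$, $Y=S(\bv\setminus\bu)$ and $\beta=\E\sgn Y$. Adding $Y$ can move the response only in the direction of $Y$, so
\[
\pi=\E\big[(F(\bv)-F(\bu))\sgn Y\big].
\]
Choose $k=\lfloor m/d\rfloor\ge m/(2d)$ disjoint subsets of $\bv$ of size $d$. Let $Y_1,\dots,Y_k$ be the values of $S$ on them, and put $Z=\sum_i(\sgn Y_i-\beta)$. Each pair $(F(\bv),Y_i)$ has the same law as $(F(\bv),Y)$, while $F(\bu)$ is independent of $Y$. Therefore
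\begin{equation}\label{identity}
\pi=\frac1k\E[F(\bv)Z]+\beta\,\big(\E F(\bv)-\E F(\bu)\big).
\end{equation}

For a middle neuron, $\beta=0$ and $\E Z^2=k\Pr\{Y\ne0\}\le2pdk$. Hence
\[
\pi=\frac1k\E\big[(F(\bv)-\tfrac12)Z\big]\le\frac{\sqrt{2pdk}}{2k}\le d\sqrt{p/m}.
\]

For an output neuron, put $q=q_2(m)$. Jensen's inequality and Hoeffding's lemma give
\[
q\,e^{\theta\E[Z\mid F(\bv)=1]}\le\E e^{\theta Z}\le e^{k\theta^2/2}\qquad(\theta>0),
\]
so $\E[F(\bv)Z]\le q\sqrt{2k\ln(1/q)}$. The function $q\sqrt{\ln(1/q)}$ increases on $(0,1/2]$, and $q\le\min\{5\rho,1/2\}$. Thus the first term of \eqref{identity} is at most $10\rho\sqrt{\ell d/m}$.

To bound $\beta$, condition on the number $K$ of edges present from $\bv\setminus\bu$. Then $Y=R-\kappa K$, where $R$ is a sum of $K$ fair signs, and by symmetry
\[
\E[\sgn Y\mid K]=-\Pr\{-\kappa K\le R<\kappa K\mid K\}.
\]
This vanishes for $K=0$. Otherwise the interval contains at most $1+\kappa K$ possible values of $R$, each of probability at most $\min\{1/2,K^{-1/2}\}$. Since $\E K=2pd$ and $2p\kappa^2\le5\ell/n$, we get
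\[
|\beta|\le\tfrac12+\kappa\E\sqrt K\le\tfrac12+\sqrt{5\ell d/m}.
\]
Moreover $|\E F(\bv)-\E F(\bu)|\le\min\{\pi,5\rho\}$. So \eqref{identity} gives $\pi\le\frac\pi2+(10+5\sqrt5)\rho\sqrt{\ell d/m}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lower}]
Let $f$ be a symmetric function of the i.i.d.\ variables $X_1,\dots,X_m$. Put $D_i=\E[f\mid X_1,\dots,X_i]-\E[f\mid X_1,\dots,X_{i-1}]$. By independence,
\[
\E[D_{i+1}\mid X_2,\dots,X_{i+1}]=\E[f\mid X_2,\dots,X_{i+1}]-\E[f\mid X_2,\dots,X_i],
\]
and by symmetry this has the law of $D_i$. Hence $\E D_i^2\le\E D_{i+1}^2$. The numbers $\E D_i^2$ sum to $\Var f$, so we obtain the inequality of \cite{hoeffding48}:
\[
\E\Var(f\mid X_1,\dots,X_j)=\sum_{i>j}\E D_i^2\ge\frac{m-j}m\Var f .
\]
Given $\mathcal G=(X_j)_{j\in\bu\cap\bv}$, the responses $F(\bu)$ and $F(\bv)$ are independent. Since $|\bu|,|\bv|\le n$,
\begin{align*}
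\pi(\bu,\bv)=\E\big(F(\bu)-F(\bv)\big)^2&\ge\E\Var(F(\bu)\mid\mathcal G)+\E\Var(F(\bv)\mid\mathcal G)\\
&\ge\frac{|\bu\setminus\bv|}n\Var F(\bu)+\frac{|\bv\setminus\bu|}n\Var F(\bv).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Weights and distances in the middle layer are binomial. Given $g$, so are those in the output layer. Call $\bu$ \emph{balanced} if $\big||\bu|/n-\frac12\big|\le\frac1{5\ell}$; this implies $|\bu|\ge n/5$. By Lemma~\ref{firing}(a) and \eqref{B3} with $\delta=1/(6\ell)$,
\begin{equation}\label{balanced}
\Pr\{g(\bx)\text{ or }g(\by)\text{ is not balanced}\}\le4e^{-n/(18\ell^2)}\le e^{-n/(20\ell^2)},
\end{equation}
and likewise for $\bx,\bz$.

\textbf{Stability}: We may assume $\epsilon\le1$. Put $\delta=\epsilon-0.68\Lambda>0$ and $\alpha=\min\{\delta,1/8\}$. Except with probability $2e^{-2n\alpha^2}$, the weight $m=|g(\bx)|$ is within $\alpha n$ of its mean. In that case Lemma~\ref{firing}(a),(b) give
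\[
|q_2(m)-\rho|\le\alpha/3+0.68\Lambda\le\epsilon-2\delta/3 .
\]
The event in \eqref{stab} then requires $|h(\bx)|/n$ to differ from $q_2(m)$ by more than $2\delta/3$. By \eqref{B3}, its total probability is at most
\[
2e^{-2n\alpha^2}+2e^{-2n\delta^2/(9V)} .
\]
If $\rho+\epsilon\le1/8$, then $\alpha=\delta$ and $q_2(m)+2\delta/3\le1/8$, so we may take $V=1/9$. Otherwise we use $\alpha\ge\delta/8$ and $V=1/4$. In both cases the sum is at most $4e^{-cn\delta^2}$. As $\ell>0.69$, we have $\delta^2\ge(\epsilon-\ell\Lambda)^2+(0.01\Lambda)^2$. The last term absorbs the factor $4$, because $n\Lambda^2\ge n^\gamma$.

\textbf{Continuity}: Compare $\bx$ and $\by$ with $\bx\cup\by$. By Lemma~\ref{upper}, a middle neuron separates them with probability at most $\eta=L\sqrt{p/(s_0n)}$. Put $\bu=g(\bx)$ and $\bv=g(\by)$. By \eqref{B1} and \eqref{balanced}, except with probability $e^{-L\sqrt{np}}+e^{-n/(20\ell^2)}$, both are balanced and $d_H(\bu,\bv)\le9n\eta$.

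Fix such a $g$, and compare $\bu$ and $\bv$ with $\bu\cup\bv$. For an output neuron, Lemmas~\ref{firing}(c) and~\ref{upper} give
\[
\pi(\bu,\bv)\le45\rho\sqrt{\frac{5\ell}n}\Big(\sqrt{|\bu\setminus\bv|}+\sqrt{|\bv\setminus\bu|}\Big)\le45\rho\sqrt{90\,\ell\eta}\le\frac{\mu_n\sqrt L}n .
\]
Now \eqref{B1} with $M=\mu_n\sqrt L$ proves \eqref{cont}.

\textbf{Orthogonality}: By Lemmas~\ref{firing}(a) and~\ref{lower}, a middle neuron separates $\bx$ and $\bz$ with probability at least $a/5$. By \eqref{B2} and \eqref{balanced}, except with probability $e^{-an/40}+e^{-n/(20\ell^2)}$, the states $g(\bx)$ and $g(\bz)$ are balanced and at distance at least $an/10$.

Fix such a $g$. By Lemma~\ref{firing}(c), both responses of an output neuron have variance at least $\rho/10$. By Lemma~\ref{lower} they differ with probability at least $a\rho/100$. So \eqref{B2} gives
\[
\Pr\{d_H(h(\bx),h(\bz))\le ar_n/200\}\le e^{-ar_n/800}+e^{-an/40}+e^{-n/(20\ell^2)} .
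\]
The first term is at most $e^{-a/4000}e^{-br_n}$. The other two are $o(e^{-br_n})$, because $r_n\le\min\{n,n/\ell^2\}$. This proves \eqref{orth}.
\end{proof}

\subsection*{Proof of Theorem~\ref{false}}
\begin{proof}
(a) Let $m=\lceil n^{(1+\gamma)/2}\rceil$. By Lemma~\ref{firing}(a), $\Pr\{|g(\bx)|=m\}\ge(\frac12-o(1))^n$. Since $m/n\to0$ and $pm\to\infty$, \eqref{normal} gives $q_2(m)\to\frac12$. Hence $\Pr\{|h(\bx)|=n\}\ge(\frac14-o(1))^n$. But (S) would bound this probability by $e^{-(1.445-o(1))n}$, and $\ln4<1.39$.

(b) Take $\bx$ of even weight in $[n/2,n)$, and let $\by=\bx\cup\{j\}$ with $j\notin\bx$. For a middle neuron, $S(\bx)$ is the sum of two independent copies of a symmetric variable $S'$ that takes at most $n$ values. So $\Pr\{S(\bx)=0\}=\sum_i\Pr\{S'=i\}^2\ge1/n$. The neuron is therefore silent on $\bx$ and fires on $\by$ with probability at least $p/n\ge n^{-2}$. By Lemma~\ref{upper}, it separates them with probability at most $\sqrt{2p/n}$.

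Let $d=\lceil\sqrt{np}\,(\ln n)^5\rceil$. Consider the event that the first $d$ middle neurons are silent on $\bx$ and fire on $\by$, while no other middle neuron separates the two inputs. Its probability is at least
\[
n^{-2d}\big(1-\sqrt{2p/n}\big)^n\ge n^{-3d}.
\]
Given this event, the other middle neurons fire independently with probability $\frac12+o(1)$. So with conditional probability $1-o(1)$, the states $\bu=g(\bx)\subset\bv=g(\by)$ satisfy $|\bu|\ge n/3$ and $|\bv\setminus\bu|=d$.

Fix such states and an output neuron, and put $A=\sqrt{2pd}$. Then $A=o(\sqrt{np})$, and $A\to\infty$ because $\gamma\le1/3$. The sum $S(\bv\setminus\bu)$ has mean $o(A)$ and standard deviation $(1+o(1))A$. The sum $S(\bu)$ has mean $O(\sqrt{np})$ and standard deviation $\Theta(\sqrt{np})$. By \eqref{BE},
\[
\Pr\{S(\bv\setminus\bu)>A\}\to\Psi(1),\qquad \Pr\{-A<S(\bu)\le0\}\ge\frac{\Omega(A)-O(1)}{\sqrt{np}}=\Omega\big(\sqrt{d/n}\big).
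\]
These events are independent, and together they force $F(\bu)\ne F(\bv)$. The output distance thus has conditional mean $\Omega(\sqrt{nd})=\Omega(n^{(3-\gamma)/4}(\ln n)^{5/2})$, whereas $\mu_n=\Theta(n^{(3-\gamma)/4}(\ln n)^2)$. By \eqref{B2}, the distance exceeds $t\mu_n$ with conditional probability $1-o(1)$. The total probability is at least $\frac12n^{-3d}$, which gives the stated bound. This contradicts (C), since $\sqrt{np}\,(\ln n)^6=o(\mu_n)$.

(c) With probability at least $1/2$, both $g(\bx)$ and $g(\bz)$ are balanced. By Lemma~\ref{firing}(c), each output neuron is then silent on both with probability at least $1-10\rho$. Hence, for large $n$,
\[
\Pr\{h(\bx)=h(\bz)\}\ge\tfrac12(1-10\rho)^n\ge\tfrac12e^{-20\rho n}>e^{-2nb^2}.\qedhere
\]
\end{proof}

\end{document}
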